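# Perfect Privacy from Link Masks in Distributed Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents can hide their inputs from an average consensus protocol by first moving random amounts across the links of the network. Such link masks preserve the average, but the known ones leak information unless the arithmetic is modular, and then the average is preserved only up to the modulus. This paper determines when link masks over the reals can leak nothing. Suppose that the inputs are bounded, the links are secure, and any $t\ge1$ of the $n\ge3$ agents may collude and see all masked inputs. Then perfect privacy is possible if and only if $n\ge 3t+1$ and the network is $(2t+1)$-connected. The criterion extends to general families of coalitions, and it is necessary however the masks are computed, even by a trusted party. For linear mechanisms, on every network, $r$ rounds suffice if and only if weak Byzantine agreement can be solved in $r$ rounds. Some link amount must have infinite mean, but all moments of order below one can be finite. On a complete graph with $n>2t^2(t+1)$, a linear mechanism attains its least possible number of rounds, $t+1$, with $O(t^3)$ real numbers per link.

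*Keywords:* Privacy, distributed average consensus, semi-honest agents, Byzantine agreement, heavy tails.

## 1. INTRODUCTION

A privacy mechanism for average consensus is easiest to use when it replaces the inputs by other numbers with the same average. Any consensus protocol can then run unchanged. Gupta et al. (2017) do this with masked inputs $\tilde x=x+\nabla B$, where $\nabla$ is the incidence matrix of the network and the amount $B_e$ is known to both ends of link $e$. They study two versions. With Gaussian amounts the average is preserved, but the KL-divergence between the adversary's views is positive. With uniform amounts modulo $p$ the divergence is zero, but only a residue of the sum is preserved. We ask whether some other choice of $B$ gives both a zero divergence and the true average.

Later work falls on the same two sides. Gupta et al. (2018, 2019) obtain perfect privacy against every coalition that is not a vertex cut, working modulo $p$ or modulo 1, as Abbe et al. (2012) did on complete graphs. Li et al. (2021) and Fereydounian et al. (2022) work over the reals, and their leakage vanishes in the limit of infinite noise variance. Chor and Kushilevitz (1993) and Chor et al. (1995) rule out perfect secret sharing and perfectly private addition over all the integers, but their results do not apply to bounded inputs.

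Taking expectations appears to settle the question negatively (Claim 4). That argument needs finite means. Puccetti et al. (2019), following an example of Chen and Shepp, show that three or more variables without means can keep their individual distributions while their constant sum changes. We need a much stronger form of this effect, because a coalition sees many correlated messages together with every masked input.

The obstruction that remains is the one met in Byzantine agreement (Pease et al., 1980; Dolev, 1982; Lamport, 1983; Fischer et al., 1986), although our adversary is passive. Dualities between secret sharing and error correction (Massey, 1993), and the transposition of linear circuits, are classical. We have not found their use to relate passive privacy to agreement in the literature.

*Paper Contribution:* For bounded inputs we prove the following.

1. We characterize the networks and families of coalitions that admit perfectly private link masks (Theorem 10(a)). On all others, masks of typical size $\sigma$ leak $\Omega(1/\sigma)$ in total variation (Theorem 3). This bound assumes neither linearity nor independence.
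2. For every network and family of coalitions, perfectly private linear masking takes exactly as many rounds as weak Byzantine agreement (Theorem 10(b)).
3. For integer inputs, all messages can be integers of finite expected length, with no modulus (Theorem 11).
4. On large complete graphs, the number of reals per link can be polynomial in the coalition size (Theorem 12).

The following **assumptions** are in force.

**A1**: The network is connected, undirected, known and synchronous, and it has $n\ge3$ agents.

**A2**: Links are secure, and all agents follow the mechanism.

**A3**: Every coalition, including the empty one (an eavesdropper), learns $\tilde x$. The guarantees therefore hold whichever consensus protocol is run afterwards.

**A4**: Except in Claim 4(b), inputs lie in a set $I$ with $\{0,1\}\subseteq I\subseteq[0,q]$.

## 2. NOTATIONS AND REQUISITES

We write $x^u$ for the input vector with entry 1 at agent $u$ and 0 elsewhere, and $x_T$ for the restriction of $x$ to a set $T$. A function on $\mathbb R^d$ is *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones that cover $\mathbb R^d$.

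### *2.1 Probability*

Total variation distance is denoted by $d_{TV}$. Pinsker's inequality states that $D_{KL}\ge2d_{TV}^2$. Two random vectors have the same law if and only if they have the same characteristic function. We also use M. Riesz's theorem in the following form. If $g\in L^2(\mathbb R^m)$ has Fourier transform in $L^p$, where $1<p<\infty$, then so does the product of $g$ with the indicator of a half-space.

### *2.2 Graph Theory*

The network is $\mathcal G=(\mathcal V,\mathcal E)$, with oriented incidence matrix $\nabla$. The set $N[u]$ consists of $u$ and its neighbors. A *walk* of length $k$ is a sequence $p=(p_0,\dots,p_k)$ with $p_{j+1}\in N[p_j]$. The set of such walks starting at $u$ is $P_u^k$, and $vp$ denotes $p$ with $v$ placed in front.

The possible coalitions form a family $\mathcal A$ that contains all singletons and is closed under taking subsets. Two conditions will recur.

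**C1**: No three members of $\mathcal A$ have union $\mathcal V$.

**C2**: No union of two members of $\mathcal A$ is a vertex cut.

For the family $\mathcal A_t$ of all sets of size at most $t\ge1$, they say together that $n\ge3t+1$ and $\mathcal G$ is $(2t+1)$-connected.

### *2.3 Byzantine Agreement*

In a deterministic $r$-round protocol, each agent starts with a bit, exchanges messages with its neighbors, and decides a bit. Faulty agents may send arbitrary messages. The protocol solves *weak agreement* (Lamport, 1983) if:

- all non-faulty agents decide the same bit whenever the faulty set belongs to $\mathcal A$;
- all agents decide $b$ whenever there are no faults and all inputs equal $b$.

We use two known facts.

**F1**: Under C1 and C2, weak agreement is solvable in finitely many rounds.

For complete graphs this is due to Fitzi and Maurer (1998). A missing link $\{u,v\}$ is simulated as in Dolev (1982) and Kumar et al. (2002). Agent $u$ sends a bit along all simple paths to $v$. Agent $v$ accepts $b$ if a single member of $\mathcal A$, avoiding $u$ and $v$, meets every path that did not deliver $b$. The true bit qualifies, and by C2 the other bit does not.

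**F2**: For $\mathcal A_t$ with $n\ge t+2$, weak agreement needs at least $t+1$ rounds (Lynch, 1996, Section 6.7). On a complete graph with $n\ge3t+1$, that many rounds suffice (Pease et al., 1980).

## 3. PRIVACY MECHANISMS

We define a general class of mechanisms, then its linear subclass, and then the scheme used in our main construction.

### *3.1 Link Mechanisms*

*Definition 1.* (*link mechanism*) A link mechanism produces from each input vector $x$ a random vector $B\in\mathbb R^{\mathcal E}$ and outputs $\tilde x=x+\nabla B$. The view of a coalition $T$ includes $\tilde x$ and determines $B_e$ for every link $e$ with an end in $T$.

The law of $B$ may depend on all the inputs. It may be sampled by any interactive protocol or by a trusted party.

*Definition 2.* (*leakage*) The leakage $\varepsilon$ is the supremum of $d_{TV}$ between the views of $T$ under $x$ and under $x'$. The supremum is over $T\in\mathcal A$ and $x,x'\in I^n$ with $x_T=x'_T$ and $\sum_u x_u=\sum_u x'_u$. The mechanism is *perfectly private* if $\varepsilon=0$.

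### *3.2 Linear Mechanisms*

In an $r$-round *linear scheme*, agent $u$ holds a *seed* $W_u\in\mathbb R^{d_u}$. Every number it sends, and its output $\tilde x_u$, is a fixed linear function of $W_u$ and the numbers it received earlier. A *linear mechanism* is a linear scheme with independent seeds, where the law of $W_u$ depends only on $x_u$, such that $\sum_u\tilde x_u=\sum_ux_u$ almost surely.

The view of $T$ consists of its seeds, the messages it receives, and $\tilde x$. Every linear functional of this view has the form $\sum_u\langle\zeta_u,W_u\rangle$. Let $Z_T$ be the linear space of tuples $\zeta=(\zeta_u)$ that arise in this way. Let $\ell$ be the tuple of the functional $\sum_u\tilde x_u$.

*Lemma 1.* Every $r$-round linear scheme has an $r$-round *transposed protocol* with linear messages, in which agent $u$ starts with $\xi_u\in\mathbb R$ and ends with $\zeta_u\in\mathbb R^{d_u}$. It has these properties.

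(a) The outputs $(\zeta_u)_{u\notin T}$ that can occur with faulty set $T$ are exactly the restrictions of the members of $Z_T$.

(b) With no faults and all inputs equal to $c$, the output is $c\ell$.

Conversely, every $r$-round protocol with linear messages and outputs is the transposed protocol of a linear scheme.

**Proof.** The seeds of $T$ do not affect $\zeta_u$ for $u\notin T$. So consider a functional $\sum_j\xi_j\tilde x_j+\sum_m\eta_m m$, where $m$ runs over the transmitted numbers and $\eta_m=0$ unless $T$ receives $m$. Substitute the rules of the scheme, starting from the last round. A number $m$ received by $j$ acquires the coefficient

$$\lambda_m=\eta_m+\xi_j\frac{\partial\tilde x_j}{\partial m}+\sum_{m'\text{ sent by }j}\lambda_{m'}\frac{\partial m'}{\partial m},\tag{1}$$

where the derivatives are the coefficients in the local rules of $j$. Likewise,

$$\zeta_j=\xi_j\frac{\partial\tilde x_j}{\partial W_j}+\sum_{m'\text{ sent by }j}\lambda_{m'}\frac{\partial m'}{\partial W_j}.\tag{2}$$

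If $m$ is sent in round $k$, let $j$ return $\lambda_m$ to its sender in round $r+1-k$ of the new protocol. Only messages $m'$ of rounds after $k$ contribute to (1), so $j$ already has their coefficients. The free terms $\eta_m$ make the messages of $T$ arbitrary. This proves (a) and (b).

The construction reverses the rounds and transposes the local matrices. It is therefore its own inverse, which gives the converse. ■

*Claim 2.* Every linear mechanism is a link mechanism.

**Proof.** Take all $\xi_j=1$ and $\eta=0$. Equations (1) and (2) give

$$\tilde x_j=\langle\ell_j,W_j\rangle+\sum_{m\text{ received by }j}\lambda_mm-\sum_{m\text{ sent by }j}\lambda_mm .$$

The independent variables $\langle\ell_j,W_j\rangle$ have the constant sum $\sum_j x_j$. Hence they equal $x_j+c_j$ for fixed $c_j$ with $\sum_j c_j=0$. Since $\mathcal G$ is connected, $c=\nabla b$ for a fixed $b$. Let $B_e$ be $b_e$ plus the signed sum of $\lambda_mm$ over the numbers sent on $e$. ■

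### *3.3 The Relay Scheme*

The $r$-round relay scheme has three steps.

(1) Agent $u$ draws a seed $W_u=(M_p)_{p\in P_u^r}$ whose entries sum to $x_u$.

(2) In round $k=1,\dots,r$, for each walk $p$ of length $r-k$, every $v\in N[p_0]$ passes $M_{vp}$ to $p_0$. Agent $p_0$ sets $M_p=\sum_vM_{vp}$.

(3) Agent $u$ outputs $\tilde x_u=M_{(u)}$.

Each piece of an input thus follows its own walk, and pieces with the same remaining route are added. The total is conserved, and $\ell_u$ is the all-ones vector. For $r=1$ this is the exchange of Gupta et al. (2017). The law of the seed is chosen in Section 5.

## 4. PRIVACY ANALYSIS (LIMITATIONS)

*Theorem 3.* Suppose that C1 or C2 fails. Consider any link mechanism, and let $\sigma$ satisfy $\Pr(\|B\|_1\le\sigma)\ge1/2$ under each input $x^u$. Then

$$\varepsilon\ge\frac1{6(2\sigma+1)}.$$

In particular, no link mechanism is perfectly private.

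**Proof.** For disjoint sets $X,Y$, let $f(X,Y)$ be the net amount that $B$ moves from $X$ to $Y$. A coalition containing $X$ or $Y$ knows this amount. Write $F^u$ for a variable $F$ under input $x^u$, and write $\approx$ when two laws are within $\varepsilon$ in $d_{TV}$.

Suppose C1 fails. Since $n\ge3$ and all singletons belong to $\mathcal A$, we can partition $\mathcal V$ into three nonempty members $T_1,T_2,T_3$. Pick $a\in T_1$, $b\in T_2$, $c\in T_3$, and put $F=f(T_1,T_2)$. Coalition $T_1$ knows $F$, so $F^b\approx F^c$. Coalition $T_2$ also knows it, so $F^c\approx F^a$. Coalition $T_3$ knows

$$\sum_{j\in T_2}\tilde x_j-f(T_3,T_2)=\sum_{j\in T_2}x_j+F,$$

so $F^a\approx F^b+1$. Hence $d_{TV}(F^b,F^b+1)\le3\varepsilon$.

Suppose C2 fails, with disjoint $T_1,T_2\in\mathcal A$ whose union is a vertex cut. Let $Y$ be a component of the remaining graph. Pick $b\in Y$, pick $a$ in another component, and put $F=f(T_1,Y)$. Coalition $T_1$ knows $F$, so $F^b\approx F^a$. Coalition $T_2$ knows $\sum_{j\in Y}\tilde x_j-f(T_2,Y)=\sum_{j\in Y}x_j+F$, so $F^a\approx F^b+1$. Hence $d_{TV}(F^b,F^b+1)\le2\varepsilon$.

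In both cases $|F|\le\|B\|_1$. So some interval $[y,y+1)$ contains $F^b$ with probability at least $1/(2(2\sigma+1))$. This probability equals $\Pr(F^b<y+1)-\Pr(F^b+1<y+1)$, which is at most $3\varepsilon$. ■

*Remark 1.* By Pinsker's inequality, the worst KL-divergence is then $\Omega(1/\sigma^2)$. The Gaussian masks of Gupta et al. (2017) achieve $O(1/\sigma^2)$ on a fixed network if no coalition is a vertex cut. So whenever that holds but C1 or C2 fails, their dependence on $\sigma$ is optimal among all link mechanisms.

*Claim 4.* (a) In a perfectly private link mechanism, some $B_e$ has $E|B_e|=\infty$ under the inputs $x^u$. (b) No link mechanism is perfectly private for $I=\mathbb Z$.

**Proof.** Let $e=\{j,k\}$.

(a) Privacy against $\{j\}$ shows that $B_e$ has the same law under all $x^u$ with $u\ne j$. The same is true for $u\ne k$, and hence for all $u$, because $n\ge3$. If $B$ were integrable, $E\tilde x=x^u+\nabla EB$ would vary with $u$. This contradicts privacy against the eavesdropper.

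(b) On inputs with sum zero, the law of $B_e$ is a function of $x_j$ alone and also of $x_k$ alone. The pair $(x_j,x_k)$ takes every value in $\mathbb Z^2$, so this law is constant. The law of $\tilde x$ is constant too. Then $x=\tilde x-\nabla B$ is bounded over all these inputs, which is false. ■

*Claim 5.* Consider any $r$-round mechanism in which agents use independent private randomness and $\sum_u\tilde x_u=\sum_u x_u$. If it is perfectly private against the eavesdropper, then $\mathcal G$ has diameter at most $2r$.

**Proof.** Suppose $u$ and $v$ are more than $2r$ apart. Let $S$ be the sum of $\tilde x_j$ over the agents within distance $r$ of $u$. Changing the input from $0$ to $x^v$ leaves the law of $S$ unchanged. Changing it from $0$ to $x^u$ leaves the law of the other outputs unchanged, so it shifts the law of $S$ by 1. Privacy requires these two laws to be equal, which is impossible. ■

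*Theorem 6.* If an $r$-round linear mechanism is perfectly private, then weak agreement is solvable in $r$ rounds.

**Proof.** Let $\varphi_{u,b}$ be the characteristic function of $W_u$ under input $b$. The ratio $\rho_u=\varphi_{u,1}/\varphi_{u,0}$ is defined near the origin.

Let $T\in\mathcal A$, $\zeta\in Z_T$ and $u,v\notin T$. The variable $\sum_w\langle\zeta_w,W_w\rangle$ has the same law under $x^u$ and $x^v$. Divide both of its characteristic functions by $\prod_w\varphi_{w,0}(c\zeta_w)$ to get

$$\rho_u(c\zeta_u)=\rho_v(c\zeta_v)\quad\text{for all small }c.\tag{3}$$

Comparing the total output under the inputs $0$ and $x^u$ gives $\rho_u(c\ell_u)=e^{ic}$ for small $c$.

Now run the transposed protocol with the input bits as the $\xi_u$, reading malformed messages as zero. Agent $u$ decides 0 if $\rho_u(c\zeta_u)=1$ for all sufficiently small $c>0$, and decides 1 otherwise. By Lemma 1(a) and (3), the non-faulty agents agree. By Lemma 1(b), a fault-free run with all inputs $b$ gives $\zeta_u=b\ell_u$, and the decision is $b$. ■

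## 5. PRIVACY ANALYSIS (PERFECT PRIVACY)

We now reverse Theorem 6. The idea is to encode an agent's decision in the phase of the characteristic function of its seed.

### *5.1 Real Valued Inputs*

*Definition 3.* (*decision rule*) A decision rule for a linear scheme is a family of piecewise linear functions $D_u:\mathbb R^{d_u}\to\mathbb R$ such that

$$D_u(y+c\ell_u)=D_u(y)+c\qquad(y\in\mathbb R^{d_u},\ c\in\mathbb R),\tag{4}$$

$$D_u(\zeta_u)=D_v(\zeta_v)\qquad(T\in\mathcal A,\ \zeta\in Z_T,\ u,v\notin T).\tag{5}$$

Replacing $D_u(y)$ by $(D_u(y)-D_u(-y))/2$ preserves both properties. We may therefore assume that each $D_u$ is odd.

*Lemma 7.* Let $D:\mathbb R^d\to\mathbb R$ be odd and piecewise linear, with $D(y+c\ell)=D(y)+c$. There are a function $\beta$ and random vectors $W(x)$, for $0\le x\le q$, such that $\langle\ell,W(x)\rangle=x$ and

$$E\,e^{i\langle y,W(x)\rangle}=\beta(y)\,e^{ixD(y)}\qquad(y\in\mathbb R^d).\tag{6}$$

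All moments of $W(x)$ of order $0<\alpha<1$ are finite.

**Proof.** (By construction) After a linear change of coordinates, $\ell$ is the all-ones vector. The case $d=1$ is immediate. Otherwise put $m=d-1$, write $y=(y_0,\dots,y_m)$, and set $\theta_k=y_k-y_0$. Then $D(y)=y_0+F(\theta)$, where $F(\theta)=D(0,\theta)$.

Choose an even, smooth, compactly supported function $\chi$ that equals 1 on $[-1,1]^m$. Put $f=\chi F$ and

$$h(z)=(2\pi)^{-m}\int i f(\theta)e^{-i\langle\theta,z\rangle}d\theta .$$

The function $h$ is bounded, and it is real because $f$ is real and odd.

We first show that $h$ is integrable. Since $f$ is Lipschitz, each weak derivative $\partial_kf$ is a finite sum of smooth compactly supported functions multiplied by indicators of polyhedral cones. Each cone is a finite intersection of half-spaces. Riesz's theorem therefore gives $|z|\,h(z)\in L^p$ for all $1<p<\infty$.

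Given $0\le\alpha<1$, choose $p$ so that its conjugate exponent $p'$ satisfies $(1-\alpha)p'>m$. Hölder's inequality on $\{|z|>1\}$ gives

$$\int(1+|z|^\alpha)\,|h(z)|\,dz<\infty .\tag{7}$$

Fourier inversion now gives $\int e^{i\langle\theta,z\rangle}h(z)\,dz=if(\theta)$. In particular, $\int h=0$.

Let $J$ be the sum of the points of a Poisson process with the finite, nonnegative intensity $q|h|+xh$. Then

$$E\,e^{i\langle\theta,J\rangle}=\exp\Big(q\int(e^{i\langle\theta,z\rangle}-1)|h(z)|\,dz\Big)\,e^{ixf(\theta)}.$$

Let $K$ be independent of $J$, with independent coordinates that have characteristic function $(1-n|\theta_k|)_+$. This is a Fejér law, whose density is $O(z^{-2})$. Set

$$U=J+K,\qquad W(x)=\Big(x-\sum_kU_k,\ U\Big).$$

Then $\langle y,W(x)\rangle=xy_0+\langle\theta,U\rangle$. The characteristic function of $K$ vanishes outside $[-1/n,1/n]^m$, and $f=F$ on that cube. This proves (6). The moment bound follows from (7), the subadditivity of $|z|^\alpha$, and the tails of $K$. ■

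*Lemma 8.* A linear scheme with a decision rule becomes a perfectly private linear mechanism when its seeds are drawn as in Lemma 7.

**Proof.** We have $\sum_u\tilde x_u=\sum_u\langle\ell_u,W_u\rangle=\sum_u x_u$. Let $T\in\mathcal A$ and $\zeta\in Z_T$, and let $D^*$ be the common value in (5). By independence and (6),

$$E\exp\Big(i\sum_u\langle\zeta_u,W_u\rangle\Big)=\prod_u\beta_u(\zeta_u)\cdot\exp\Big(i\sum_{u\in T}x_uD_u(\zeta_u)+iD^*\sum_{u\notin T}x_u\Big).\tag{8}$$

This depends on $x$ only through $x_T$ and $\sum_ux_u$. As $\zeta$ ranges over $Z_T$, these values make up the characteristic function of the view of $T$. ■

*Remark 2.* (An illustration) Take a complete graph with $n\ge4$ and $t=1$. Every agent splits its input into three pieces and gives them to agents 1, 2 and 3. These agents forward their totals to agent 4, who outputs the sum. All other agents output zero. Take $D_u$ to be the median of three numbers.

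If agent 4 is the adversary, then $\zeta_u$ is the same for all honest $u$. If agent 1 is the adversary, then $\zeta_u=(\eta_u,c,c)$, whose median is $c$. The remaining cases are similar, so (5) holds. The mean of the three numbers would fail this test.

*Lemma 9.* If weak agreement is solvable in $r$ rounds, then the $r$-round relay scheme has a decision rule.

**Proof.** Call a function $\zeta$ on the walks of length at most $r$ a *$T$-labelling* if $\zeta(vp)=\zeta(p)$ whenever $p_0\notin T$.

Apart from the seeds of $T$, a linear functional of its view is $\sum_p\eta_pM_p$, where $\eta_p=0$ unless $p$ has length zero or $p_1\in T$. The quantity $M_p$ is the sum of the seed entries whose walks have $p$ as a suffix. Define $\zeta(p)$ as the sum of $\eta$ over all suffixes of $p$. Then $\zeta$ is a $T$-labelling, and for $u\notin T$ the coefficient vector $\zeta_u$ is its restriction to $P_u^r$. It suffices to prove (5) for such restrictions.

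We first treat labels in $\{0,1\}$, using the usual full-information form of a protocol. In the given protocol, the state of $u$ after round $k$ is a function $\Phi_u^k$ of the previous states of the agents in $N[u]$. Define maps $S_u^k$ from $\{0,1\}^{P_u^k}$ to states as follows. Let $S_u^0(y)$ be the initial state for the bit $y((u))$, and let

$$S_u^k(y)=\Phi_u^k\Big(\big(S_v^{k-1}\big((y(up))_{p\in P_v^{k-1}}\big)\big)_{v\in N[u]}\Big).$$

Let $\delta_u(y)$ be the decision taken in state $S_u^r(y)$.

Suppose $y$ is a binary $T$-labelling. For $v\notin T$, the argument indexed by $v$ is $S_v^{k-1}(y|_{P_v^{k-1}})$. For $v\in T$ it is some state, which determines a message that a faulty $v$ is allowed to send. The states $S_u^k(y|_{P_u^k})$ with $u\notin T$ therefore form an execution with faulty set $T$, and their decisions agree. Constant labellings give fault-free executions, so $\delta_u$ maps the all-$b$ vector to $b$.

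For real labels, use the Lovász (1983) extension

$$D_u(y)=\int_{\mathbb R}\big(\delta_u(\mathbf 1[y>\tau])-\mathbf 1[\tau<0]\big)\,d\tau,$$

where $\mathbf 1[y>\tau]$ is taken coordinatewise. The integrand vanishes for large $|\tau|$. The function $D_u$ is linear on each closed cone that fixes an ordering of the coordinates, so it is piecewise linear. A shift of $\tau$ gives (4). Thresholding a $T$-labelling at any $\tau$ gives a binary $T$-labelling, so (5) follows by integration. ■

*Theorem 10.* Assume A1–A4.

(a) A perfectly private link mechanism exists if and only if C1 and C2 hold. For $\mathcal A_t$, this means that $n\ge3t+1$ and $\mathcal G$ is $(2t+1)$-connected.

(b) A perfectly private $r$-round linear mechanism exists if and only if weak agreement on $\mathcal G$ against $\mathcal A$ is solvable in $r$ rounds. For $\mathcal A_t$, every such mechanism has $r\ge t+1$. On a complete graph with $n\ge3t+1$, the value $r=t+1$ is attained.

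In both parts, the mechanism can be chosen so that its messages have finite moments of every order below 1.

**Proof.** The equivalence in (b) follows from Theorem 6 and Lemmas 8 and 9. Necessity in (a) is Theorem 3. Sufficiency follows from F1, this equivalence and Claim 2. The round counts follow from (a) and F2. Messages are linear combinations of seeds, so Lemma 7 gives the moments. ■

By Claim 4(a), the range of moments cannot be extended to include 1.

### *5.2 Integer Valued Inputs*

*Theorem 11.* Let $I$ be a finite set of integers satisfying A4. If weak agreement is solvable in $r$ rounds, then the $r$-round relay scheme is perfectly private with suitable integer seeds. These seeds have finite moments of every order below 1, so every message has finite expected bit length.

**Proof.** Use the odd version of the rule from Lemma 9. In Lemma 7, take coordinate 0 to be the constant walk at $u$. Let $g_x$ be the characteristic function of $U$. It is supported in $[-1/n,1/n]^m$, so $U$ has a continuous density.

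The values of this density on $\mathbb Z^m$ are the Fourier coefficients of the $2\pi$-periodization $\bar g_x$ of $g_x$. They are nonnegative, and by Fejér's theorem they sum to $\bar g_x(0)=1$. Replace $U$ by an integer vector with these probabilities. Its characteristic function is $\bar g_x$.

For $0<\alpha<1$, a variable with characteristic function $g$ has a finite $\alpha$-th moment if and only if $(1-\operatorname{Re}g(s))/s^{1+\alpha}$ is integrable near $0^+$. Since $\bar g_x=g_x$ near zero, the moments remain finite.

Fix $T\in\mathcal A$ and a $T$-labelling $\zeta$. The characteristic function of the view is a product with one factor per agent. The factors for $T$ depend only on $x_T$. The absolute value of each honest factor does not depend on the input, so we may assume that no honest factor vanishes.

Then, for every honest $u$, all labels on $P_u^r$ lie within $1/n$ of $\zeta((u))$ modulo $2\pi$. We have $r\ge1$ by Theorem 10 and Claim 5. For adjacent honest agents $u$ and $v$, the walk $(u,v,\dots,v)$ has label $\zeta((v))$. The honest agents form a connected graph, since Theorem 10 and Claim 2 imply C2. Hence all labels on the sets $P_u^r$ with $u\notin T$ lie within 1 of a single number $c$ modulo $2\pi$.

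Reduce every label modulo $2\pi$ into $(c-\pi,c+\pi]$. The result is again a $T$-labelling. The honest factors are unchanged because the seeds are integers. Each honest agent now has $\|\theta\|_\infty\le2$, and there $\bar g_x=g_x$. So the honest factors are those in (8), and their product depends only on $\sum_{u\notin T}x_u$. ■

### *5.3 Communication Cost*

The number of pieces in the relay scheme grows exponentially with $r$. On large complete graphs this can be avoided. We use the recursion of Pease et al. (1980), replacing repetition by the information dispersal of Rabin (1989).

*Theorem 12.* Let $\mathcal G$ be complete, let $\mathcal A=\mathcal A_t$, and suppose $n>2t^2(t+1)$. For bounded real inputs, there is a perfectly private linear mechanism with $t+1$ rounds that sends $O(t^3)$ real numbers over each link.

**Proof.** By Lemmas 1 and 8, it suffices to give the transposed protocol and a decision rule. Transposition does not change the number of reals sent over a link.

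Put $k=2t^2$ and $m=k+2t$. Let $\mathrm{Enc}:\mathbb R^k\to\mathbb R^m$ evaluate a polynomial of degree less than $k$ at $1,\dots,m$. For $y\in\mathbb R^m$ and a set $S'$ of $k$ positions, let $a^{S'}(y)$ be the coefficient vector of the polynomial interpolating $y$ on $S'$. Define, coordinatewise,

$$\mathrm{Dec}(y)=\max_{|S|=m-t}\ \min_{S'\subseteq S,\ |S'|=k}a^{S'}(y).$$

This map is piecewise linear, and $\mathrm{Dec}(y+\mathrm{Enc}\,a)=\mathrm{Dec}(y)+a$. It returns $a$ whenever $y$ differs from $\mathrm{Enc}\,a$ in at most $t$ positions. Indeed, some $S$ avoids all the errors, and every $S$ contains an $S'$ that avoids them.

Choose disjoint committees $C_0=\{o\}$ and $C_1,\dots,C_t$, the latter of size $m$. Agent $o$ starts with the one-entry vector $\xi_o$.

In round $l=1,\dots,t$, each member of $C_{l-1}$ cuts its vector into blocks of length $k$, padding with zeros. It encodes every block and sends the $j$-th symbols to the $j$-th member of $C_l$. Each member of $C_l$ concatenates what it receives. In round $t+1$, the members of $C_t$ send their vectors to all agents. The output $\zeta_u$ consists of these last vectors.

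The vectors in $C_l$ have length $L_l$, where $L_1=1$ and

$$L_{l+1}=m\lceil L_l/k\rceil\le(1+1/t)L_l+m .$$

Thus $L_l\le3(1+tm)=O(t^3)$ for $l\le t$. Each link carries a bounded number of messages of at most this length.

Agent $u$ takes the received vectors as its estimates for $C_t$. It applies $\mathrm{Dec}$ to obtain estimates for $C_{t-1}$, and continues down to $C_0$. Let $D_u$ be its estimate of $\xi_o$. This function is piecewise linear, and the shift property of $\mathrm{Dec}$ gives (4).

By backward induction on $l$, every non-faulty agent estimates the vector of every non-faulty member of $C_l$ correctly. One of the $t+1$ committees contains no faulty agent. All non-faulty agents therefore have identical estimates for that committee. Their decisions are the same function of those estimates, which proves (5). ■

## 6. DISCUSSION

For bounded inputs, link masks can preserve the true average and leak nothing exactly when C1 and C2 hold. Against $t$ agents this requires connectivity $2t+1$ and $n\ge3t+1$, whereas modular masks require only connectivity $t+1$. The lower bound applies to every way of choosing link amounts known to both endpoints. It does not apply to mechanisms outside Definition 1, such as one that computes the average by modular secure computation and outputs it.

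The masks necessarily have heavy tails. We have specified their laws exactly, but have not bounded the cost of sampling them. Two other questions remain open: whether polynomial communication suffices for linear mechanisms when $n=3t+1$, and whether nonlinear link mechanisms can use fewer rounds than weak agreement.
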